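# A Short Urn Proof of the Structure of Optimal Stopping under Partial Information about Product Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company sells a product under warranty, learns its failure probabilities from returns, and must choose when to withdraw it. Ding, Rusmevichientong and Topaloglu (2014) analyze this problem with a finite horizon, deterministic demands, and independent failure types with beta priors. They show that the value functions are decreasing and convex in each estimated failure probability. They also show that, when all demands are multiplied by an integer $m$, the continuation region shrinks with $m$ and the value exceeds a deterministic lower bound by $O(\sqrt m)$. We give a short, self-contained proof of these results. It rests on two operations on a Pólya urn, splitting a color and discarding the first draw, and it uses no densities, derivatives or theorems on stochastic orders. The same operations show that the continuation region also shrinks under Dirichlet multinomial learning, a case that Ding et al. leave open.

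*Key words:* optimal stopping; Bayesian learning; Pólya urn; convexity

## 1. Introduction

A company that sells a product under warranty collects revenue now and pays for repairs later. If the failure probabilities are unknown, then continuing to sell has a second benefit: the company can decide about withdrawal after it has seen more returns. Ding, Rusmevichientong and Topaloglu (2014), henceforth DRT, model this tradeoff as a dynamic program whose state is the vector of estimated failure probabilities.

DRT present their results as seven propositions. We regard three of them together as the main theorem: the monotonicity and convexity of the value functions (Proposition 1), the shrinking of the continuation region as demand is scaled up (Proposition 6), and the $O(\sqrt m)$ bound on the value of learning (Proposition 7). So that nothing depends on this choice, we prove all seven at full strength, under their original numbers.

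The original proofs of the three central propositions use different tools. Proposition 1 uses two closure theorems for stochastically convex families, along with published results on the binomial and beta families. Proposition 6 adds a theorem on beta operators and a martingale coupling verified by computing binomial probabilities. Proposition 7 uses an induction with concave error terms, a multivariate Jensen inequality and a moment bound from inventory theory.

Our contribution is to replace these tools with two short lemmas and a telescoping sum. Splitting a color of an urn shows that a Bayesian update preserves monotonicity and convexity (Lemma 1), which gives Proposition 1. Discarding the first draw, and conditioning the remaining draws in two ways, compares different prior weights and different sample sizes (Lemma 2), which gives Proposition 6. Adding up variances over single draws gives Proposition 7, with a constant no larger than the original one. Propositions 2 to 5 already have short proofs, and we include them for completeness.

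Section 2 discusses earlier work, and Section 3 describes the model in terms of urns. Sections 4, 5 and 6 prove the structural properties, the bounds and the scaling results. Section 7 gives extensions.

## 2. Literature Review

Three streams of work are close to ours. The first concerns stochastic convexity. Shaked and Shanthikumar (1988) prove convexity in a parameter by coupling four random variables. Adell et al. (1993) show that beta operators preserve shape, and Adell et al. (1996) show that these operators are monotone in the prior weight on convex functions. DRT rely on both results. The coupling idea in Lemma 1 belongs to this stream. We apply it directly to the updated state, so that no closure theorem is needed.

The second stream concerns Bayesian bandits and stopping. Gittins and Wang (1992) show that the index of a Bernoulli arm decreases with the prior weight. Yu (2011a,b) proves that bandit values are convex in the prior mean and decreasing in the prior weight. The shortest earlier route to Proposition 1 that we know is to iterate the argument of Yu (2011a, Lemma 1), which handles one observation by a second derivative and a limiting argument. Our Lemma 1 handles a whole batch at once and gives monotonicity as well. It also allows any shrinkage factor, which is what reduces Lemma 2 to Jensen's inequality. Bayraktar and Wang (2026) obtain convexity preservation and a comparison of posterior updates for general priors in exponential families, using a covariance inequality. The comparisons in these papers hold the number of future observations fixed, whereas Proposition 6 increases it together with the prior weight.

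The third stream concerns Pólya urns, whose connection with Bayesian updating is classical; see Blackwell and MacQueen (1973). Both inequalities in Lemma 2 are known. The first is a case of the convex ordering studied by Calabrese (2013) and Meleşteu et al. (2023). The latter authors use an interlacing lemma and derivatives of partial moments. One can also count sign changes, as in Yu (2011b). Those methods allow real increments of the prior weight. We need only integer increments, which follow by conditioning on one draw, and we are not aware of an earlier proof along these lines. The second inequality and its proof are the classical reverse martingale property of exchangeable averages. The backward inductions that turn the two lemmas into Propositions 1 and 6 follow DRT. None of the results reviewed here is assumed below.

## 3. Problem Formulation

There are $n$ failure types with repair costs $\boldsymbol c=(c_1,\dots,c_n)\ge 0$. A sale earns $r$ and carries a warranty of $K$ periods. The demands $D_0,\dots,D_\tau$ are known nonnegative integers. Let

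$$W_t=\sum_{s=0}^t \mathbf 1(t-s<K)\,D_s,\qquad M_t=W_0+\dots+W_{t-1},\qquad \lambda_t=M_t/M_{t+1}.$$

Thus $W_t$ counts the units observed in period $t$, and $M_t$ counts the earlier observations. As the formulas of DRT require, each $W_t$ is positive. We write $[a]^+=\max\{a,0\}$ and use "decreasing" in the weak sense.

### 3.1. Learning Dynamics

In state $\boldsymbol\theta\in[0,1]^n$ at period $t$, the probability of failure type $i$ has a beta distribution with parameters $(M_t\theta_i,M_t(1-\theta_i))$. This distribution is a point mass if $\theta_i$ is $0$ or $1$. The failure counts $Y_i$ among the $W_t$ units are independent beta binomial variables, and the next state has components $\lambda_t\theta_i+(1-\lambda_t)Y_i/W_t$.

A *Pólya urn* assigns a nonnegative real weight to each color. A draw selects a color with probability proportional to its weight, and then adds one to that weight. It is immediate from this rule that **merging colors gives another Pólya urn**.

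Suppose that the total weight is $M>0$, of which $Mx$ is red and the rest is white. A given sequence of $N$ draws with $k$ reds has probability

$$\frac{(Mx)_k\,(M-Mx)_{N-k}}{(M)_N},\qquad\text{where } (a)_k=a(a+1)\cdots(a+k-1). \tag{1}$$

This probability is continuous in $x$. It does not depend on the order of the draws, so **the draws are exchangeable**. It also equals the moment $\mathbb E\{P^k(1-P)^{N-k}\}$ of a beta variable $P$ with parameters $(Mx,M-Mx)$, so the number of reds is beta binomial.

Let $R_{M,N}(x)$ denote the fraction of reds in $N\ge1$ draws. Its mean is $x$, and $Y_i/W_t$ is distributed as $R_{M_t,W_t}(\theta_i)$.

### 3.2. Dynamic Program

Multiplying all demands by a positive integer $m$ multiplies $M_t$ and $W_t$ by $m$ and leaves $\lambda_t$ unchanged. The next state $\boldsymbol\Theta_t^m(\boldsymbol\theta)$ then has independent components

$$\Theta^m_{it}(\theta_i)=\lambda_t\theta_i+(1-\lambda_t)\,R_{mM_t,\,mW_t}(\theta_i). \tag{2}$$

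In other words, each failure type has its own urn, and the state lists the red shares of the weights.

Let $g(\boldsymbol\theta)=r-K\boldsymbol c^\top\boldsymbol\theta$ be the expected margin on a sale. We divide the value function $V_t(\boldsymbol\theta\,|\,m)$ of DRT by the scale and write $v_t^m(\boldsymbol\theta)=V_t(\boldsymbol\theta\,|\,m)/m$. Their optimality equation becomes

$$v_t^m(\boldsymbol\theta)=\Big[D_t\,g(\boldsymbol\theta)+\mathbb E\{v_{t+1}^m(\boldsymbol\Theta_t^m(\boldsymbol\theta))\}\Big]^+,\qquad v_{\tau+1}^m=0. \tag{3}$$

The expression inside the brackets is the value of continuing, and stopping has value zero. The continuation region is $\mathcal C_t(m)=\{\boldsymbol\theta:v_t^m(\boldsymbol\theta)>0\}$. For the unscaled problem, we write $V_t=v_t^1$ and $\mathcal C_t=\mathcal C_t(1)$. Unless stated otherwise, each proposition holds for all $t=1,\dots,\tau$, all $\boldsymbol\theta\in[0,1]^n$ and all positive integers $m$.

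## 4. Structural Properties

In this section, we show that the update (2) preserves monotonicity and convexity, and we deduce the form of the optimal policy.

**LEMMA 1 (Splitting a Color).** *Let $\phi$ be continuous and convex on $[0,1]$, and let $\lambda\in[0,1]$. Then*

$$F(x)=\mathbb E\{\phi(\lambda x+(1-\lambda)R_{M,N}(x))\}$$

*is continuous and convex on $[0,1]$. If $\phi$ is also decreasing, then so is $F$.*

*Proof.* Continuity follows from (1). Fix $0\le x\le x+2h\le1$. Split two new colors off white, so that the urn has four colors with weights $Mx$, $Mh$, $Mh$ and $M(1-x-2h)$. Let $R_1,R_2,R_3$ be the frequencies of the first three colors in $N$ draws, and set

$$A=\lambda x+(1-\lambda)R_1,\qquad B=\lambda h+(1-\lambda)R_2,\qquad C=\lambda h+(1-\lambda)R_3.$$

Merge neither, one or both of the new colors into red, and the rest into white. This gives

$$F(x)=\mathbb E\{\phi(A)\},\qquad F(x+h)=\mathbb E\{\phi(A+B)\}=\mathbb E\{\phi(A+C)\},\qquad F(x+2h)=\mathbb E\{\phi(A+B+C)\}.$$

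Since $B,C\ge0$ and a convex function has increasing increments,

$$\phi(A+B)-\phi(A)\le\phi(A+B+C)-\phi(A+C). \tag{4}$$

Taking expectations gives $2F(x+h)\le F(x)+F(x+2h)$, so the continuous function $F$ is convex. If $\phi$ is decreasing, then $\phi(A+B+C)\le\phi(A)$, and hence $F(x+2h)\le F(x)$. $\square$

**PROPOSITION 1 (Shape of the Value Functions).** *The function $v_t^m$ is continuous, and it is decreasing and convex in each $\theta_i$.*

*Proof.* The claim holds at period $\tau+1$. Suppose that it holds at period $t+1$. The expectation in (3) is a finite sum, and it is continuous by (1). Fix $\theta_j$ for $j\ne i$ and condition on the draws from those urns, whose law does not involve $\theta_i$. By Lemma 1, each conditional expectation is decreasing and convex in $\theta_i$. Both properties survive averaging, adding $D_t\,g$ and taking the positive part. $\square$

**PROPOSITION 2 (Boundary Policy).** *If $\boldsymbol\theta\in\mathcal C_t$ and $\boldsymbol 0\le\boldsymbol\theta'\le\boldsymbol\theta$ componentwise, then $\boldsymbol\theta'\in\mathcal C_t$.*

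*Proof.* By Proposition 1, $V_t(\boldsymbol\theta')\ge V_t(\boldsymbol\theta)>0$. $\square$

A period without failures moves the state from $\boldsymbol\theta$ to $\lambda_t\boldsymbol\theta$, which leads to the following result.

**PROPOSITION 3 (Periods without Failures).** *If $t<\tau$ and $\boldsymbol\theta\in\mathcal C_t$, then continuing is optimal in state $\lambda_t\boldsymbol\theta$ at period $t+1$. It is strictly better than stopping if $D_{t+1}>0$.*

*Proof.* If $g(\boldsymbol\theta)>0$, then $g(\lambda_t\boldsymbol\theta)>0$, and both claims follow from (3) because $V_{t+2}\ge0$. If $g(\boldsymbol\theta)\le0$, then (3) and Proposition 1 give

$$0<V_t(\boldsymbol\theta)\le\mathbb E\{V_{t+1}(\boldsymbol\Theta_t^1(\boldsymbol\theta))\}\le V_{t+1}(\lambda_t\boldsymbol\theta).\qquad\square$$

## 5. Upper and Lower Bounds

The upper bound of DRT assigns a part $\rho_i$ of the revenue to each failure type and solves

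$$V_{it}^U(x\,|\,\rho_i)=\Big[(\rho_i-Kc_ix)D_t+\mathbb E\{V_{i,t+1}^U(\Theta_{it}^1(x)\,|\,\rho_i)\}\Big]^+,\qquad V^U_{i,\tau+1}=0.$$

The proof of the next proposition is theirs.

**PROPOSITION 4 (Decomposition Bound).** *If $\sum_i\rho_i=r$, then $V_t(\boldsymbol\theta)\le\sum_iV_{it}^U(\theta_i\,|\,\rho_i)$.*

*Proof.* Use backward induction. Insert the bound for period $t+1$ into (3), write $g(\boldsymbol\theta)=\sum_i(\rho_i-Kc_i\theta_i)$, and apply $[\sum_ia_i]^+\le\sum_i[a_i]^+$. $\square$

The deterministic approximation of DRT is

$$V_t^L(\boldsymbol\theta)=[g(\boldsymbol\theta)]^+\sum_{s=t}^\tau D_s.$$

At scale $m$ it equals $mV_t^L$, so its continuation region $\mathcal C_t^L=\{\boldsymbol\theta:V_t^L(\boldsymbol\theta)>0\}$ does not depend on $m$.

**PROPOSITION 5 (Deterministic Bound).** *We have $v_t^m(\boldsymbol\theta)\ge V_t^L(\boldsymbol\theta)$.*

*Proof.* The function $g$ is affine and $\mathbb E\{\boldsymbol\Theta_t^m(\boldsymbol\theta)\}=\boldsymbol\theta$. Using $[a]^+\ge a$ in (3), backward induction gives $v_t^m(\boldsymbol\theta)\ge g(\boldsymbol\theta)\sum_{s=t}^\tau D_s$. Also, $v_t^m\ge0$. $\square$

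## 6. Asymptotic Analysis

Increasing $m$ increases both the initial weight of each urn and the number of draws from it. One random variable lets us handle both changes.

**LEMMA 2 (Discarding the First Draw).** *Let $\phi$ be continuous and convex on $[0,1]$, and let $Q_{M,N}(x)=\mathbb E\{\phi(R_{M,N}(x))\}$. Then*

$$Q_{M,N}(x)\ge Q_{M+1,N}(x)\qquad\text{and}\qquad Q_{M,N}(x)\ge Q_{M,N+1}(x).$$

*Proof.* Make $N+1$ draws from the urn with total weight $M$ and red share $x$. Let $Z$ be the fraction of reds among the last $N$ draws. By exchangeability, $\mathbb E\{\phi(Z)\}=Q_{M,N}(x)$.

First, condition on the first draw. It leaves an urn with total weight $M+1$ and a random red share $x'$ whose mean is $x$. The function $Q_{M+1,N}$ is convex by Lemma 1 with $\lambda=0$. Hence Jensen's inequality gives

$$\mathbb E\{\phi(Z)\}=\mathbb E\{Q_{M+1,N}(x')\}\ge Q_{M+1,N}(x).$$

Second, condition on the total number $S$ of reds. By exchangeability, each draw is then red with probability $S/(N+1)$, so $\mathbb E\{Z\,|\,S\}=S/(N+1)$. Hence Jensen's inequality gives

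$$\mathbb E\{\phi(Z)\}\ge\mathbb E\{\phi(S/(N+1))\}=Q_{M,N+1}(x).\qquad\square$$

**PROPOSITION 6 (Shrinking Continuation Regions).** *We have $v_t^{m+1}\le v_t^m$, and therefore $\mathcal C_t^L\subseteq\mathcal C_t(m+1)\subseteq\mathcal C_t(m)$.*

*Proof.* The inequality holds at period $\tau+1$. If it holds at period $t+1$, then

$$\mathbb E\{v_{t+1}^{m+1}(\boldsymbol\Theta_t^{m+1}(\boldsymbol\theta))\}\le\mathbb E\{v_{t+1}^{m}(\boldsymbol\Theta_t^{m+1}(\boldsymbol\theta))\}\le\mathbb E\{v_{t+1}^{m}(\boldsymbol\Theta_t^{m}(\boldsymbol\theta))\}. \tag{5}$$

To see the second inequality, switch the $n$ independent urns from scale $m$ to scale $m+1$ one at a time. Given the other urns, $v_{t+1}^m$ is a continuous convex function of the red frequency in urn $i$, by (2) and Proposition 1. The switch adds the integer $M_t$ to the weight of this urn and the integer $W_t$ to its number of draws. By repeated use of Lemma 2, it cannot raise the expectation.

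Now (3) and (5) give $v_t^{m+1}\le v_t^m$. The inclusions follow from this inequality and Proposition 5. $\square$

It remains to bound the gap between the value function and its deterministic approximation. With $\|\cdot\|$ denoting the Euclidean norm, let

$$G_t=\frac{K\|\boldsymbol c\|}{4}\sum_{s=t}^\tau D_s\sqrt{\frac1{M_t}-\frac1{M_s}}.$$

**PROPOSITION 7 (Square Root Gap).** *We have $mV_t^L(\boldsymbol\theta)\le V_t(\boldsymbol\theta\,|\,m)\le mV_t^L(\boldsymbol\theta)+G_t\sqrt m$.*

*Proof.* The lower bound is Proposition 5. For the upper bound, start from $\boldsymbol\theta_t=\boldsymbol\theta$ and let the urns run without stopping, producing the states $\boldsymbol\theta_{t+1},\dots,\boldsymbol\theta_\tau$. Put $\xi_s=g(\boldsymbol\theta_s)-g(\boldsymbol\theta)$. Repeated use of $[a+b]^+\le[a]^++[b]^+$, starting from (3), gives

$$v_t^m(\boldsymbol\theta)\le\sum_{s=t}^\tau D_s\,\mathbb E\{[g(\boldsymbol\theta_s)]^+\}\le V_t^L(\boldsymbol\theta)+\sum_{s=t}^\tau D_s\,\mathbb E\{[\xi_s]^+\}. \tag{6}$$

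A draw from an urn with total weight $k$ and red share $x$ changes the share by $(X-x)/(k+1)$, where $X$ indicates a red draw. Given the past, this change has mean zero and variance at most

$$\frac1{4(k+1)^2}\le\frac14\Big(\frac1k-\frac1{k+1}\Big).$$

The changes are therefore uncorrelated, and the variance bounds telescope over $k=mM_t,\dots,mM_s-1$. Since $\mathbb E\{\xi_s\}=0$ and the urns are independent,

$$\mathbb E\{[\xi_s]^+\}=\tfrac12\mathbb E\{|\xi_s|\}\le\tfrac12\sqrt{\operatorname{Var}(\xi_s)}\le\frac{K\|\boldsymbol c\|}{4\sqrt m}\sqrt{\frac1{M_t}-\frac1{M_s}}.$$

Insert this bound into (6) and multiply by $m$. $\square$

The constant in Appendix G of DRT is obtained from $G_t$ by replacing each square root with $\sum_{u=t}^{s-1}\sqrt{1/M_u-1/M_{u+1}}$. Since the square root is subadditive, $G_t$ is no larger.

## 7. Conclusions and Extensions

We derived the seven propositions of DRT from the drawing rule of a Pólya urn. Merging colors accounts for convexity, exchangeability accounts for the effect of scale, and the size of a single update accounts for the rate $\sqrt m$.

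The binomial lower bound in Appendix C of DRT also follows. As $M\to\infty$, the probability (1) tends to $x^k(1-x)^{N-k}$, so Lemma 2 gives $Q_{M,N}(x)\ge\mathbb E\{\phi(\mathsf{Binomial}(N,x)/N)\}$. The argument for (5) needs convexity of only the larger value function. It therefore shows that replacing the beta binomial counts with binomial counts of the same mean cannot raise the value.

In their Appendix I, DRT consider units that suffer at most one failure per period, which leads to Dirichlet multinomial learning. They leave open whether Propositions 4 and 6 hold in that model. The urn argument settles both questions, as we show in Appendix A.

**PROPOSITION 8 (Dirichlet Multinomial Learning).** *Suppose that the states satisfy $\sum_{i=1}^n\theta_i\le1$, and let $\theta_0=1-\sum_{i=1}^n\theta_i$ correspond to no failure. Suppose that the counts in period $t$ at scale $m$ are Dirichlet multinomial with $mW_t$ trials and parameters $mM_t(\theta_0,\dots,\theta_n)$. Then Propositions 4, 5 and 6 hold on this state space.*

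## Appendix A: Proof of Proposition 8

We regard the state as a point of the probability simplex $\Delta$ with vertices $\boldsymbol e_0,\dots,\boldsymbol e_n$. Let $\boldsymbol R_{M,N}(\boldsymbol\theta)$ be the vector of color frequencies in $N$ draws from a single urn with weights $M\boldsymbol\theta$. Formula (1), with one rising factorial per color, shows that the draws are exchangeable and the counts are Dirichlet multinomial. The next state is thus $\lambda_t\boldsymbol\theta+(1-\lambda_t)\boldsymbol R_{mM_t,mW_t}(\boldsymbol\theta)$.

By merging colors, each component of the next state still has the law in (2). The proofs of Propositions 4 and 5 use only these marginal laws, so they apply unchanged.

For Proposition 6, call a function $f$ on $\Delta$ *edge convex* if it is continuous and is convex on every segment parallel to some $\boldsymbol e_i-\boldsymbol e_j$. Yu (2011a) uses this form of convexity for Dirichlet bandits.

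*Step 1. If $f$ is edge convex and $\lambda\in[0,1]$, then $F(\boldsymbol\theta)=\mathbb E\{f(\lambda\boldsymbol\theta+(1-\lambda)\boldsymbol R_{M,N}(\boldsymbol\theta))\}$ is edge convex.*

Continuity follows as before. Let $\boldsymbol d=\boldsymbol e_i-\boldsymbol e_j$ and $h\ge0$, with $\boldsymbol\theta$ and $\boldsymbol\theta+2h\boldsymbol d$ in $\Delta$. Split two new colors, each of weight $Mh$, off color $j$, and define $B$ and $C$ from their frequencies as in Lemma 1. Let $\boldsymbol A$ be the argument of $f$ when both are merged back into $j$. Merging the first, the second or both into $i$ instead gives the arguments $\boldsymbol A+B\boldsymbol d$, $\boldsymbol A+C\boldsymbol d$ and $\boldsymbol A+(B+C)\boldsymbol d$. Inequality (4) along this line yields $2F(\boldsymbol\theta+h\boldsymbol d)\le F(\boldsymbol\theta)+F(\boldsymbol\theta+2h\boldsymbol d)$.

*Step 2. Let $f$ be edge convex, and let $J$ be a random color with law $\boldsymbol p$. If $\boldsymbol z\in\mathbb R^{n+1}$ and $\varepsilon\in\mathbb R$ satisfy $\boldsymbol z+\varepsilon\boldsymbol e_J\in\Delta$ almost surely, then*

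$$f(\boldsymbol z+\varepsilon\boldsymbol p)\le\mathbb E\{f(\boldsymbol z+\varepsilon\boldsymbol e_J)\}. \tag{A.1}$$

A related inequality appears in Yu (2011a, Lemma 4). We use the pairwise rounding idea of Ageev and Sviridenko (2004), with induction on the size of the support of $\boldsymbol p$. A point mass gives equality. If $p_i,p_j>0$ with $i\ne j$, then $\boldsymbol p$ lies between the two laws obtained by placing the combined mass $p_i+p_j$ entirely on $i$ or entirely on $j$. Both laws have smaller support, so they satisfy (A.1). Along the segment joining them, the left side of (A.1) is convex and the right side is affine. Hence $\boldsymbol p$ satisfies (A.1).

*Step 3. Lemma 2 holds for edge convex functions.*

Repeat its proof, with $J$ the color of the first draw and $\boldsymbol S$ the vector of total counts. The state after the first draw is $(M\boldsymbol\theta+\boldsymbol e_J)/(M+1)$, and $Q_{M+1,N}$ is edge convex by Step 1. The frequency vector of the last $N$ draws is $(\boldsymbol S-\boldsymbol e_J)/N$, and given $\boldsymbol S$, the color $J$ has law $\boldsymbol S/(N+1)$. Both uses of Jensen's inequality are therefore instances of (A.1).

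Finally, Step 1 and backward induction in (3) show that every $v_t^m$ is edge convex. So is $\boldsymbol y\mapsto v_{t+1}^m(\lambda_t\boldsymbol\theta+(1-\lambda_t)\boldsymbol y)$. Repeated application of Step 3 to this function gives the second inequality in (5), and the rest of the proof of Proposition 6 is unchanged. $\square$
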